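# Limits of the Normal Approximation—The Critical Number of Parameters for Resampling Learning in a Linear Gaussian Model

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Stochastic descent with a constant learning coefficient $\varepsilon$ on a fixed set of $t$ examples has a stationary distribution, which Murata, Yoshizawa and Amari approximate by a normal distribution. We determine how many parameters this approximation tolerates in total variation, for a quadratic loss with fixed Hessian $Q$ and normally distributed gradients of covariance $G$. The spectra of $Q$ and $G$ are bounded above and away from zero. Let $\varepsilon=t^{-\alpha+o(1)}$. For $0<\alpha<1/2$, the error jumps from 0 to 1 when $\varepsilon\operatorname{tr}Q/\log t$ crosses an explicit constant that does not depend on $G$. For $1/2<\alpha<1$ and $Q=I_m$, the mean error tends to $2\Phi(\sqrt{\gamma/27})-1$ when $\varepsilon m^3/t\to\gamma$. Beyond either transition, every normal distribution fails, whatever its mean and covariance. A density persists up to the larger threshold $\varepsilon\operatorname{tr}Q=\log t$. We prove the corresponding density threshold for smooth strongly convex losses with almost every choice of linear terms.**

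## I. Introduction

A network is usually trained by presenting the same examples many times. If the learning coefficient is kept constant, the parameter keeps moving, and the outcome of learning is a probability distribution determined by the training set.

Murata, Yoshizawa and Amari [1] studied this distribution in deriving the Network Information Criterion (NIC). Building on Amari [2], they state in their Lemma 2 that it becomes normal as the number $t$ of examples grows and the learning coefficient $\varepsilon$ decreases. Such limit laws are classical [3], and recent work bounds their error in the Wasserstein distance [4], [5].

Since the purpose of [1] is to compare networks of different sizes, it is natural to ask how large the number $m$ of parameters may be. The finiteness of the training set matters here. Each step selects one of only $t$ maps, and the stationary distribution can be fractal [6]. We ask when the normal approximation gives the right probability to every event, that is, when it holds in total variation.

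The present paper answers this question in a case especially favorable to the approximation. The loss is quadratic with a fixed, well-conditioned Hessian $Q$, and the gradients are normal with a well-conditioned covariance. With a fresh example at every step, the stationary distribution would be exactly normal in every dimension. Any failure is therefore caused by resampling. For $Q=I$ and $\varepsilon=t^{-\alpha}$, the critical numbers of parameters are as follows.

| Range of $\alpha$ | Normality is lost at | The density is lost at |
|---|---|---|
| $0<\alpha\le1/4$ | $m\sim(1-\sqrt\alpha)^2\,\varepsilon^{-1}\log t$ | $m\sim\varepsilon^{-1}\log t$ |
| $1/4\le\alpha<1/2$ | $m\sim(1/2-\alpha)\,\varepsilon^{-1}\log t$ | $m\sim\varepsilon^{-1}\log t$ |
| $1/2<\alpha<1$ | $m\asymp(t/\varepsilon)^{1/3}$ | $m\sim\varepsilon^{-1}\log t$ |

Each entry is proved from both sides. Between the two columns, the learned parameter has a density but is asymptotically singular to every normal distribution.

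Section II describes the learning rule and the model. Section III treats the existence of a density, including for nonquadratic losses, and prepares three lemmas. Section IV gives the critical sizes for normality. Section V compares the results with earlier work.

## II. Loss Function and Resampling Rule

Let $S$ be a training set of $t$ examples, and let $d_i(\theta)$, $\theta\in\mathbf R^m$, be the loss of example $i$, including any regularization term. We assume that $\nabla\nabla d_i$ is Lipschitz and that
$$\mu I\preceq\nabla\nabla d_i\preceq\mu' I,\qquad \mu>0,\quad \varepsilon\mu'<1. \tag{1}$$
Then $T_i(\theta)=\theta-\varepsilon\nabla d_i(\theta)$ is a diffeomorphism of $\mathbf R^m$ and a contraction with ratio at most $1-\varepsilon\mu$.

*Definition 1:* Let $u=(u_0,u_1,\dots)$ be a word whose letters are independent and uniform on $\{1,\dots,t\}$, with $u_0$ the most recently presented example. The learned parameter is
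$$\tilde\theta_u=\lim_{n\to\infty}T_{u_0}\circ\cdots\circ T_{u_n}(\theta).$$
Its distribution given $S$ is denoted by $\tilde\pi$. This is the limit distribution of learning from any initial value.

Let $\theta^*$ minimize $\sum_i d_i$. Let $Q^*$ and $G^*$ be the empirical mean of the Hessians and the empirical covariance of the gradients at $\theta^*$. The approximation in [1, Lemma 2] is
$$N^*=N(\theta^*,\varepsilon\,\Xi^{-1}G^*),\qquad \Xi M=Q^*M+MQ^*.$$
Write $\operatorname{TV}(P,P')=\sup_B|P(B)-P'(B)|$, and define
$$\delta_t=E_S\operatorname{TV}(\tilde\pi,N^*),\qquad \delta_t^{\min}=E_S\inf_N\operatorname{TV}(\tilde\pi,N).$$
The infimum is over all normal distributions, which may be chosen after seeing $S$. Thus $\delta_t^{\min}\le\delta_t$.

*Definition 2:* In the linear Gaussian model, up to terms free of $\theta$,
$$d_i(\theta)=\tfrac12\theta^TQ\theta-\xi_i^T\theta,\qquad \xi_i\sim N(\xi_0,G)\ \text{independently}. \tag{2}$$
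The quantities $m,Q,G,\xi_0,\varepsilon$ may depend on $t$. The eigenvalues of $Q$ and $G$ lie in $[1/K,K]$ for a fixed $K$.

For example, take a single neuron with loss $-y\,\theta^T\mathbf x$ and regularization term $\frac12\theta^TQ\theta$. Suppose that the input has distribution $N(y\xi_0,G)$ in class $y=\pm1$. This is (2) with $\xi=y\mathbf x$, and the rule is Hebbian learning with weight decay. We do not assume that $G=Q$, or that the two matrices commute.

For model (2), put
$$A=I-\varepsilon Q,\qquad \chi=-\log\det A=(1+O(\varepsilon))\,\varepsilon\operatorname{tr}Q.$$
The standard normal density on $\mathbf R^m$ is $\varphi$, the standard normal distribution function on $\mathbf R$ is $\Phi$, and $\|\cdot\|_F$ is the Frobenius norm.

## III. Density of the Learned Parameter

One learning step contracts volume at the mean rate
$$\chi^*=-\frac1t\sum_{i=1}^t\int\log\det\bigl(I-\varepsilon\nabla\nabla d_i(\theta)\bigr)\,\tilde\pi(d\theta),$$
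while the choice of an example supplies entropy $\log t$.

*Theorem 1:* Assume (1) and Lipschitz Hessians.

(a) If $\chi^*>\log t$, then $\tilde\pi$ is singular with respect to Lebesgue measure.

(b) Let $d_i(\theta)=F_i(\theta)-\xi_i^T\theta$ with fixed functions $F_i$. Let $W$ be an integer with $2(1-\varepsilon\mu)^W\le(\varepsilon\mu)^2$ and $2W<t$. Then $\tilde\pi$ has a density for Lebesgue-almost every $(\xi_1,\dots,\xi_t)$ at which
$$\chi^*<\Bigl(1-\frac{2W}{t}\Bigr)\log(t-2W). \tag{3}$$

See Appendix A for the proof. In model (2) we have $\chi^*=\chi$. If $\varepsilon=t^{-\alpha+o(1)}$ with $0<\alpha<1$, we may take $W=t^{\alpha+o(1)}$. Hence, for large $t$, a density exists almost surely when $\limsup\varepsilon\operatorname{tr}Q/\log t<1$, and $\tilde\pi$ is singular when $\liminf\varepsilon\operatorname{tr}Q/\log t>1$.

To compare the density with a normal one, we need three lemmas, proved in Appendix B. The first bounds how often two orders of presentation give nearly the same weights to the examples. Let $e_1,\dots,e_t$ be the standard basis of $\mathbf R^t$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$. Put
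$$b_u^\lambda=\sum_{k\ge0}\lambda^ke_{u_k},\qquad \Omega(u,v)=\prod_{l=1}^m\|b_u^{\lambda_l}-b_v^{\lambda_l}\|^{-1}.$$

*Lemma 1:* If $\varepsilon K\le1/5$, $p>0$ and $e^{p\chi}\le\varepsilon t/(4K)$, then independent words $u,v$ satisfy
$$E\,\Omega(u,v)^p\le2\cdot5^{pm}.$$

The second lemma is the usual second moment argument for densities, as in [7].

*Lemma 2:* Let $X_u\in\mathbf R^m$ and an event $\mathcal E_u$ depend on $(S,u)$. With $v_\rho$ the volume of a ball of radius $\rho$, put
$$\Psi_\rho(u,v)=\frac1{v_\rho}E_S\Bigl[\frac{\mathbf 1\{\|X_u-X_v\|<\rho\}}{\varphi(X_u)};\ \mathcal E_u\cap\mathcal E_v\Bigr],\qquad \Psi=\limsup_{\rho\to0}\Psi_\rho.$$
Suppose that all $\Psi_\rho$ are bounded by one integrable function of $(u,v)$. Then, for almost every $S$, the measure $P_u(X_u\in\cdot\,,\mathcal E_u)$ has a density $L_S\varphi$, and
$$E_S\int L_S^2\varphi\,dx\le E_{u,v}\Psi(u,v).$$

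The third lemma shows that adjusting the mean and covariance cannot repair a complete failure.

*Lemma 3:* In model (2), suppose that $\varepsilon\to0$, $m/\log t\to\infty$, $m=o(t)$ and $\varepsilon m^2\log t=o(t)$. Let $N^\circ$ be the normal distribution with the mean and covariance of $\tilde\pi$. If $E_S\operatorname{TV}(\tilde\pi,N^\circ)\to1$, then $\delta_t^{\min}\to1$.

## IV. Critical Number of Parameters

We first take $\varepsilon$ larger than $t^{-1/2}$. Define
$$r_*(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0<\alpha\le1/4,\\ 1/2-\alpha,&1/4\le\alpha<1/2.\end{cases}$$

*Theorem 2:* In the linear Gaussian model, let $t\to\infty$ and $\varepsilon=t^{-\alpha+o(1)}$ with $0<\alpha<1/2$.

(a) If $\limsup\varepsilon\operatorname{tr}Q/\log t<r_*(\alpha)$, then $\delta_t\to0$.

(b) If $\liminf\varepsilon\operatorname{tr}Q/\log t>r_*(\alpha)$, then $\delta_t^{\min}\to1$.

See Appendix C for the proof. The mechanism is that each of the most recent examples is correlated with the learned parameter by about $\sqrt{2\varepsilon\operatorname{tr}Q}$ standard deviations. Above the threshold, the training set contains too many large correlations. Part (a) says that no other feature of $\tilde\pi$, at any scale, reveals the resampling earlier.

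For smaller $\varepsilon$, the failure appears first in the skewness of these correlations, and the transition is gradual.

*Theorem 3:* In the linear Gaussian model with $Q=I$, let $t\to\infty$ and $\varepsilon=t^{-\alpha+o(1)}$ with $1/2<\alpha<1$. If $\varepsilon m^3/t\to\gamma\in[0,\infty]$, then
$$\delta_t\longrightarrow2\Phi\bigl(\sqrt{\gamma/27}\bigr)-1. \tag{4}$$
If $\gamma=\infty$, then also $\delta_t^{\min}\to1$.

See Appendix D for the proof.

## V. Discussion

The results limit the distributional statement of [1], but they leave its formula for the mean generalization gap intact. In model (2), the mean of $\tilde\pi$ is $Q^{-1}\bar\xi$, where $\bar\xi$ is the sample mean. The expected difference between the generalization and training errors is therefore
$$E\,(\bar\xi-\xi_0)^TQ^{-1}\bar\xi=\frac1t\operatorname{tr}(GQ^{-1})$$
in every dimension. Thus $\operatorname{tr}(GQ^{-1})$ governs the NIC, while in Theorem 2 normality is governed by $\varepsilon\operatorname{tr}Q$, whatever $G$ may be.

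The normal approximations in [3]–[5] use weak convergence or the Wasserstein distance, neither of which controls total variation. Camuto *et al.* [6] bound the fractal dimension of $\tilde\pi$ from above. Theorem 1(a) is a standard volume estimate of that kind, and no novelty is claimed for it. Theorems 2 and 3 show that normality is lost strictly earlier.

The closest results to Theorem 1(b) use the transversality method [7]. Jordan, Pollicott and Simon [8] obtain densities for almost all translations of affine maps with norms below $1/2$. Feng and Simon [9] treat conformal maps, certain triangular maps and their products under a similar norm restriction. Learning maps have norms near 1. We remove the restriction, at the cost shown in (3), by conditioning on the examples that are presented twice within a short time. Decomposing a stationary measure by conditioning is an idea used, in another form, in [10].

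The curve $r_*$ is the detection boundary for sparse normal means of Ingster [11] and of Donoho and Jin [12]. It also occurs in sparse regression with noise [13]. The counting test and the truncation of the second moment come from that literature. In our problem there is no observation noise, and the infinitely many coefficients could produce a singular distribution. Lemma 1 supplies the control needed at small scales.

Normal approximation conditional on a random projection is studied by Reeves [14]. Formula (4) resembles the transition for Wishart matrices found by Rácz and Richey [15]. Identifying a likelihood ratio from its second moment and suitable statistics follows Janson [16].

We do not treat $\alpha=1/2$, $\alpha\ge1$, the boundary case of Theorem 2, or general $Q$ in Theorem 3. The normality thresholds are not claimed for multilayered perceptrons.

## VI. Conclusion

For the linear Gaussian model, in the stated ranges of the learning coefficient, we have found how far the normal approximation of [1] extends in total variation as the network grows. Below the critical size it is valid for all events. Above it, no normal distribution is valid, although the loss is quadratic, the data are normal, and a density may still exist.

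## Appendix

The letters $c,C$ denote positive constants. In Appendix A they do not depend on the length of a word. Elsewhere they do not depend on $t$.

### A. Proof of Theorem 1

Put $\lambda=1-\varepsilon\mu$ and $\psi_i=-\log\det\nabla T_i$. Each $\psi_i$ is Lipschitz. Let $B$ be a closed ball mapped into itself by every $T_i$. For a finite word, write $T_u$ for the corresponding composition. Write $u^k$ for $u$ with its first $k$ letters removed.

Regard a word of length $n$ as the beginning of an infinite word. For $\theta_0\in B$ and $k\le n$, let
$$S_k=\sum_{j<k}\psi_{u_j}(T_{u^{j+1}}\theta_0).$$
By contraction, $S_k$ differs by at most $C$ from the sum $\sum_{j<k}\psi_{u_j}(\tilde\theta_{u^{j+1}})$ formed from the infinite word. By the ergodic theorem, the latter sum is $k\chi^*+o(k)$ almost surely.

*Part (a).* Choose $\log t<\chi'<\chi^*$. Let $O_n$ be the union of the sets $T_uB$ over words of length $n$ whose Jacobian is at most $e^{-n\chi'}$ throughout $B$. The volumes $|O_n|\le t^ne^{-n\chi'}|B|$ are summable. Yet $\tilde\theta_u\in O_n$ for all large $n$, almost surely. Hence $\tilde\pi$ is singular.

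*Part (b).* Restrict $\xi=(\xi_1,\dots,\xi_t)$ to a bounded cube, choose $B$ for the whole cube, and let $\theta_0$ be uniform on $B$. Denote the density of $T_u\theta_0$ by $p_u$.

In a word of length $n$, *mark* a position if its letter occurs at another position within distance $W$. Put two words in the same class if they have the same marked positions and the same letters at those positions.

An unmarked letter can be replaced by any letter absent within distance $W$ without changing the class. Given the class and all other letters, each of its values therefore has probability at most $1/(t-2W)$. Consequently, a random word $v$ in the class of $u$ agrees with $u$ before position $k$ with probability at most $(t-2W)^{-f_k}$, where $f_k$ is the number of unmarked positions before $k$.

Suppose that $u,v$ are in the same class and first differ at $k$. Put $i=u_k$. Position $k$ is unmarked, so $i$ does not occur among $u_{k+1},\dots,u_{k+W}$. It occurs at most once among $v_{k+1},\dots,v_{k+W}$, since two occurrences would be marked and hence shared with $u$. For fixed $\theta_0,\theta_0'$, changing $\xi_i$ by $h$ therefore changes $T_{u^k}\theta_0-T_{v^k}\theta_0'$ by a vector of length at least
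$$\varepsilon\Bigl(1-\lambda-\frac{2\lambda^{W+1}}{1-\lambda}\Bigr)\|h\|=c\|h\|.$$
Thus the set of $\xi$ for which this difference has length below $\rho$ has volume at most $C\rho^m$. Average over independent uniform $\theta_0,\theta_0'$, divide by $v_\rho$, and apply Fatou's lemma. This gives
$$\iint p_{u^k}(\theta)\,p_{v^k}(\theta)\,d\theta\,d\xi\le C. \tag{5}$$

Let $\bar p_u$ be the average of $p_v$ over the class of $u$. If $v$ first differs from $u$ at $k$, a change of variables gives
$$p_v(T_u\theta_0)=e^{S_k}p_{v^k}(T_{u^k}\theta_0).$$
Let $R_k$ be the average of the last factor over those $v$, or zero if there are none. Put $R_n=1/|B|$, which accounts for $v=u$. Then
$$\bar p_u(T_u\theta_0)\le\sum_{k=0}^ne^{S_k}(t-2W)^{-f_k}R_k. \tag{6}$$

By (5), $Z_n=\sum_{k\le n}(k+1)^{-2}R_k$ satisfies $\int E_{u,\theta_0}Z_n\,d\xi\le C$. For almost every $\xi$, Fatou's lemma gives a subsequence along which $E_{u,\theta_0}Z_n$ is bounded.

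Fix such a $\xi$ satisfying (3). The unmarked positions of an infinite word have frequency $(1-1/t)^{2W}\ge1-2W/t$, and they remain unmarked in its prefixes. Hence $(k+1)^2e^{S_k}(t-2W)^{-f_k}$ is almost surely bounded, uniformly in $k\le n$ and $n$. By (6), $\bar p_u(T_u\theta_0)$ is tight along the subsequence.

Given the class, $\bar p_u$ is the density of $T_u\theta_0$. So for every open set $O$ and every $H>0$,
$$P(T_u\theta_0\in O)\le H|O|+P\bigl(\bar p_u(T_u\theta_0)>H\bigr).$$
Weak convergence gives $\tilde\pi(O)\le H|O|+\eta(H)$, where $\eta(H)\to0$ as $H\to\infty$. Thus $\tilde\pi$ vanishes on Lebesgue null sets. □

### B. Proofs of Lemmas 1–3

*Lemma 1.* Fix $u$, $n$ and $\lambda=\lambda_l$. Call a prefix admissible if it has an extension $v$ with $\|b_u^\lambda-b_v^\lambda\|\le\lambda^n/4$. For an admissible prefix of length $k<n$, the vector
$$\beta=\lambda^{-k}\Bigl(b_u^\lambda-\sum_{j<k}\lambda^je_{v_j}\Bigr)$$
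is within $1/4$ of $b_{v^k}^\lambda$ for every such extension. Every admissible next letter $i$ therefore has $\beta_i\ge3/4$.

Compare $\beta$ with one fixed $b_{v^k}^\lambda$. That vector is nonnegative and its coordinates sum to at most $K/\varepsilon$, so there are at most $2K/\varepsilon$ such letters. Hence
$$P\bigl(\|b_u^\lambda-b_v^\lambda\|\le\lambda^n/4\bigr)\le\bigl(2K/(\varepsilon t)\bigr)^n.$$
With $\chi_l=-\log\lambda_l$ and $s_l=p\chi/\chi_l$, it follows that
$$E\|b_u^{\lambda_l}-b_v^{\lambda_l}\|^{-s_l}\le(4/\lambda_l)^{s_l}\sum_{n\ge0}\Bigl(\frac{2Ke^{p\chi}}{\varepsilon t}\Bigr)^n\le2\cdot5^{s_l}.$$
Hölder's inequality with exponents $\chi/\chi_l$ finishes the proof. □

*Lemma 2.* Call the measure $\nu_S$. By Fatou's lemma, Fubini's theorem and domination,
$$E_S\int\liminf_{\rho\to0}\frac{\nu_S(B(x,\rho))}{v_\rho\,\varphi(x)}\,\nu_S(dx)\le E\Psi<\infty.$$
A finite measure whose lower derivative is finite almost everywhere with respect to that measure is absolutely continuous, and the derivative is its density [17, Theorem 2.12]. The left side therefore equals $E_S\int L_S^2\varphi$. □

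*Lemma 3.* Put $z_i=G^{-1/2}(\xi_i-\xi_0)$. With probability tending to 1, all $\|z_i\|^2\le2m$ and the sample covariance of the $z_i$ has its spectrum in $[1/2,2]$. Standardized to mean zero and covariance $I$ given $S$, the learned parameter is then
$$X=\sum_k\eta_k,\qquad \eta_k=B_k(z_{u_k}-\bar z),\qquad \|B_k\|\le C\sqrt\varepsilon\,e^{-c\varepsilon k}.$$

Let $\Lambda$ be the largest empirical variance of $(z_i-\bar z)^TH(z_i-\bar z)$ over symmetric $H$ with $\|H\|_F=1$. Independent positive semidefinite $D\times D$ matrices $M_i$ of norm at most $R$ satisfy [18, Theorem 5.1.1]
$$E\Bigl\|\sum M_i\Bigr\|\le(e-1)\Bigl\|\sum EM_i\Bigr\|+R\log D.$$
Apply this to $(w_i\otimes w_i)\mathbf 1\{\|z_i\|^2\le2m\}$, where $w_i=z_iz_i^T-I$. Here $\|EM_i\|\le2$, $R\le5m^2$ and $D\le m^2$. Since $\|\bar z\|=o_p(1)$, we obtain $\Lambda=O_p(1+m^2\log t/t)$. Thus $\varepsilon\Lambda\to0$ in probability.

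It suffices to consider sequences of training sets on which these bounds hold, $\varepsilon\Lambda\to0$, and $\operatorname{TV}(\tilde\pi,N^\circ)\to1$. The $\eta_k$ are independent and centered, so
$$\operatorname{Var}(X^THX)\le(2+C\varepsilon\Lambda)\|H\|_F^2,\qquad \sup_{\|e\|=1}\sum_kE(e^T\eta_k)^4\le C\varepsilon(1+\Lambda).$$
By Lyapunov's theorem, $e^TX$ tends to $N(0,1)$ for every sequence of unit vectors $e$.

Take any sequence of normal distributions $N(b,\Sigma)$ in these coordinates. After passing to a subsequence, one of four cases holds.

1. An eigenvalue of $\Sigma$ tends to 0 or $\infty$. Projection on its eigenvector separates $N(b,\Sigma)$ from the distribution of $X$.
2. The spectrum stays in a compact subset of $(0,\infty)$, and $\|b\|\to\infty$. Projection on $b$ separates them.
3. The spectrum stays in such a set, $b$ is bounded, and $H=\Sigma-I$ has $\|H\|_F\to\infty$. The two means of $x^THx$ differ by $\|H\|_F^2+O(1)$, and both standard deviations are $O(\|H\|_F)$. Chebyshev's inequality separates them.
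4. The spectrum stays in such a set, and $\|b\|$ and $\|\Sigma-I\|_F$ are bounded. Then $N(b,\Sigma)$ has bounded relative entropy with respect to $N(0,I)$. Sets whose $N(0,I)$ measure tends to zero also have $N(b,\Sigma)$ measure tending to zero, so the hypothesis separates them.

In every case the total variation distance tends to 1. □

### C. Proof of Theorem 2

*1) Reduction.* Use an eigenbasis of $Q$. Deleting coordinates gives another linear Gaussian model, and the new $\tilde\pi$ and $N^*$ are marginals of the old ones. Thus deletion cannot increase $\delta_t$ or $\delta_t^{\min}$. By adding coordinates in (a), or deleting them in (b), we may assume
$$\varepsilon\operatorname{tr}Q/\log t\to r>0.$$
Here $r<r_*$ in (a), while in (b) $r>r_*$ is as close to $r_*$ as we wish. In particular, $m\asymp\varepsilon^{-1}\log t$. We may also take $\xi_0=0$.

Put $z_i=G^{-1/2}\xi_i$, $V=\varepsilon^2\sum_kA^kGA^k$ and $C_k=\varepsilon V^{-1/2}A^kG^{1/2}$. Then
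$$X_u=V^{-1/2}\tilde\theta_u=\sum_kC_kz_{u_k},\qquad \sum_kC_kC_k^T=I.$$
The eigenvalues of $V$ are of order $\varepsilon$. The singular values of $C_k$ lie between $c\sqrt\varepsilon e^{-C\varepsilon k}$ and $C\sqrt\varepsilon e^{-c\varepsilon k}$.

We have $\Xi V=\varepsilon G+\varepsilon QVQ$ and $\|G^*-G\|_F=O_p(m/\sqrt t)$. Also, $N^\circ$ has mean $\theta^*$ and covariance $\varepsilon^2\sum_kA^kG^*A^k$. In the new coordinates, both $N^*$ and $N^\circ$ therefore have squared mean $O_p(m/(\varepsilon t))$, and covariance within $O_p(m/\sqrt t+\varepsilon\sqrt m)$ of $I$ in Frobenius norm. These quantities vanish because $0<\alpha<1/2$. By Pinsker's inequality, both distributions may be replaced by $N(0,I)$.

Set
$$J=\lceil m\log t\rceil,\qquad W=\lceil m\log^2t\rceil=t^{\alpha+o(1)}.$$
Call the first $W$ positions of a word its *window*. Its letters are distinct with probability at least $1-W^2/t\to1$. Call a quantity *negligible* if it is $O(e^{-c\log^3t})$. The sum $\sum_{k\ge W}\|C_k\|$ is negligible.

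*2) A moment bound.* For a finite set $M$ of positions and $z=(z_k)_{k\in M}$, define
$$R_M=I-\sum_{k\in M}C_kC_k^T,\qquad L_M(x,z)=\frac{\varphi_{R_M}\bigl(x-\sum_{k\in M}C_kz_k\bigr)}{\varphi(x)},$$
where $\varphi_R$ is the density of $N(0,R)$. Under $P_0$, let $x$ and the $z_k$ be independent and standard normal. We claim that
$$E_0L_M^{1+s}\le e^{s(1+s)|M|\chi}\qquad(0\le s\le1). \tag{7}$$

First, $I_M=-\frac12\log\det R_M$ is at most $|M|\chi$. To see this, remove the terms indexed by $M$ from $\sum_kC_kC_k^T$ in increasing order. After term $k$ is removed, the remaining matrix $B$ satisfies
$$B\succeq\sum_{j>k}C_jC_j^T=V^{-1/2}A^{k+1}VA^{k+1}V^{-1/2}.$$
The ratio $\det(B+C_kC_k^T)/\det B=\det(I+C_k^TB^{-1}C_k)$ decreases in $B$, and it equals $e^{2\chi}$ at this lower bound.

Next, under $L_M\,dP_0$ we can write $x=\sum_{k\in M}C_kz_k+R_M^{1/2}w$, with $w$ standard normal and independent of $z$. Then
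$$\log L_M=I_M+\tfrac12(\|x\|^2-\|w\|^2).$$
Use an eigenbasis of $R_M$, with eigenvalues $1-\beta_l^2$. The pairs $(x_l,w_l)$ are independent, with unit variances and correlation $\sqrt{1-\beta_l^2}$. Thus $(x_l^2-w_l^2)/2$ is $\beta_l$ times a product of two independent standard normal variables. By convexity of $-\log(1-x)$,
$$E_0L_M^{1+s}=e^{sI_M}\prod_l(1-s^2\beta_l^2)^{-1/2}\le e^{(s+s^2)I_M}.$$
This proves (7).

*3) Letters outside the window.* If $|M|\le J$, some $k\le J$ is outside $M$, so $R_M\succeq e^{-C\log^2t}I$. Negligible changes in the mean and covariance of a normal distribution with this lower bound change its log density by $o(1)$, uniformly within distance $t^C$ of the mean.

We use this twice, for words with distinct window letters and for arguments of squared length at most $2m$.

First, let $M$ lie in the window, with $|M|\le J$. Given $(z_{u_k})_{k\in M}$, the vector $X_u$ is normal. Its mean and covariance are negligibly different from $\sum_{k\in M}C_kz_{u_k}$ and $R_M$. Its density is therefore $(1+o(1))L_M\varphi$.

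Second, suppose that the windows of $u$ and $v$ share exactly $j\le J$ letters, at positions $M$ and $M'$ respectively. Condition on the shared examples. Every other example lies outside at least one of the two windows, so the cross covariance of $X_u$ and $X_v$ is negligible. Their conditional joint density is
$$(1+o(1))\,L_M(x)\varphi(x)\,L_{M'}(x')\varphi(x'), \tag{8}$$
where the shared examples are the suppressed arguments. All these estimates are uniform.

*4) Proof of (a).* Take $s=\min\{1,\sqrt\alpha/(1-\sqrt\alpha)\}$. The expression $\alpha-s(1-\alpha)+s(1+s)r$ vanishes at $r=r_*$. Since $r<r_*$,
$$\kappa=W(W/t)^se^{s(1+s)\chi}\to0.$$
Let $\mathcal E_u$ be the event that:

- the window letters are distinct;
- $X_u$ and all $z_{u_k}$ with $k<W$ have squared length at most $2m$;
- $L_M(X_u,(z_{u_k})_{k\in M})\le(t/W)^{|M|}$ for every $M$ in the window with $1\le|M|\le J$.

By step 3, (7) and a union bound,
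$$P(\mathcal E_u^c)\le o(1)+2\sum_{j\ge1}W^j(W/t)^{sj}e^{s(1+s)j\chi}=o(1)+2\sum_{j\ge1}\kappa^j\to0.$$

For fixed $u,v$, the vector $X_u-X_v$ is normal with covariance
$$\varepsilon^2V^{-1/2}\Bigl(\sum_i\Delta_iG\Delta_i\Bigr)V^{-1/2},\qquad \Delta_i=\sum_kA^k\bigl(\mathbf 1\{u_k=i\}-\mathbf 1\{v_k=i\}\bigr).$$
The $\Delta_i$ are diagonal and $G\succeq I/K$, so the determinant is at least $(c\varepsilon)^m\Omega^{-2}$. On $\mathcal E_u$ we have $1/\varphi(X_u)\le(2\pi)^{m/2}e^m$. Hence, for large $t$,
$$\Psi_\rho\le t^m\Omega. \tag{9}$$
Since $r<r_*<1-\alpha$, Lemma 1 applies with some fixed $p>1$. This provides the domination required in Lemma 2.

The probability that the windows have distinct letters within each word and share at least $j$ letters is at most $(W^2/t)^j$. For pairs sharing exactly $j\le J$ letters, retain only the restrictions involving $X_u$, $X_v$ and the shared examples. These restrictions are closed. Then (8), the Cauchy–Schwarz inequality and (7) give
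$$\Psi\le(1+o(1))E_0\bigl[L_ML_{M'};\ L_M,L_{M'}\le(t/W)^j\bigr]\le(1+o(1))(t/W)^{(1-s)j}e^{s(1+s)j\chi}.$$
These pairs contribute at most $(1+o(1))\sum_{j\ge0}\kappa^j=1+o(1)$ to $E\Psi$.

By (9), Lemma 1 and Hölder's inequality, pairs sharing more than $J$ letters contribute at most
$$2(5t)^m(W^2/t)^{J(1-1/p)}.$$
This tends to zero because $J\ge m\log t$ and $W^2/t\le t^{-c}$.

Lemma 2 now gives $E_S\int L_S^2\varphi\le1+o(1)$, while $E_S\int L_S\varphi=P(\mathcal E_u)\to1$. Therefore $E_S\int(L_S-1)^2\varphi\to0$, which proves (a).

*5) Proof of (b).* We separate the joint distribution of $(S,X_u)$ from that of $(S,X)$ with $X\sim N(0,I)$ independent of $S$. Their total variation distance equals the mean conditional distance.

Choose $r_*<r'<r$. If $\alpha\le1/4$, assume $r<1$ and put $\beta=1$. Otherwise assume $r<1/4$ and put $\beta=4r'$. In both cases,
$$\zeta=\alpha-(\sqrt\beta-\sqrt{r'})^2>(1-\beta)/2\ge0. \tag{10}$$
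Define
$$e=\frac{C_0^TX}{\|C_0^TX\|},\qquad Y=\#\bigl\{i:e^Tz_i>\sqrt{2\beta\log t}\bigr\}.$$
In the independent case, $Y$ is binomial with success probability $p_0=t^{-\beta+o(1)}$. Thus $Y=tp_0+O_p(\sqrt{tp_0})$.

Now let $X=X_u$, and fix $u$ with distinct window letters. Put $D_i=\sum_{k:u_k=i}C_k$. The matrix $\Sigma=\sum_iD_iD_i^T$ is negligibly different from $I$. By Gaussian conditioning, we may represent
$$z_i=z_i'+D_i^T\Sigma^{-1}(X-X'),\qquad X'=\sum_iD_iz_i',$$
where the $z_i'$ are independent standard normal vectors, independent of $X$. The variables $e^Tz_i'$ are independent and standard normal.

For $i$ outside the window, $e^T(z_i-z_i')$ is uniformly negligible with probability tending to 1. These indices contribute $tp_0+O_p(\sqrt{tp_0})$ to $Y$, since $Wp_0\le\sqrt{tp_0}$.

For the recent letters, the identity $\varepsilon^2G=V-AVA$ gives
$$\operatorname{tr}C_0C_0^T=2\varepsilon\operatorname{tr}Q+O(\varepsilon^2m).$$
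The variance of $\|C_0^TX\|^2$ is $O(\varepsilon^2m)$, so $\|C_0^TX\|^2=(2r+o_p(1))\log t$. For $k<k_0=\lfloor1/(\varepsilon\log t)\rfloor$, we have $\|C_k-C_0\|\le C\sqrt\varepsilon/\log t$. Given $X$, each $e^TD_i^T\Sigma^{-1}X'$ is centered normal with variance $O(\varepsilon)$. It follows that, with probability tending to 1,
$$e^Tz_{u_k}\ge e^Tz_{u_k}'+\sqrt{2r'\log t}\qquad\text{for all }k<k_0.$$
These indices contribute at least a binomial variable with mean $t^{\zeta+o(1)}$. By (10), $Y-tp_0$ separates the two joint distributions. Lemma 3 completes the proof. □

### D. Proof of Theorem 3

First let $0<\gamma<\infty$, so that $m=t^{(1+\alpha)/3+o(1)}$. This exponent lies strictly between $1/2$ and $\min\{\alpha,2/3\}$.

*1) Normalization.* Let $P$ be the $m\times t$ matrix with columns $(G^*)^{-1/2}(\xi_i-\bar\xi)$. By rotational invariance, the rows of $P/\sqrt t$ form a uniformly distributed orthonormal frame in $\mathbf 1^\perp\subset\mathbf R^t$. Put
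$$\lambda=1-\varepsilon,\qquad c_k=\sqrt{1-\lambda^2}\,\lambda^k,\qquad a_u=\sum_kc_k(e_{u_k}-\mathbf 1/t).$$
The learned parameter, standardized given $S$, is $X_u=Pa_u$. In these coordinates, $N^\circ=N(0,I)$ and $N^*=N(0,(1-\varepsilon/2)I)$. Their distance vanishes because $\varepsilon^2m\to0$.

Let $\mathbb P_1$ be the distribution of $(P,X_u)$, and let $\mathbb P_0$ be that of $(P,X)$ with $X\sim N(0,I)$ independent of $P$. We must find the limit of $\operatorname{TV}(\mathbb P_0,\mathbb P_1)$. Note that
$$s_3=\sum_kc_k^3\sim\frac{\sqrt{8\varepsilon}}3,\qquad \frac{m^3s_3^2}{6t}\to\sigma^2=\frac{4\gamma}{27}.$$

Put $\tau=t^{-1/3}$. With probability tending to 1, the vector $a=a_u$ satisfies
$$\bigl|\|a\|^2-1\bigr|\le\tau,\qquad \max_i|a_i|\le4\sqrt\varepsilon\log t,\qquad \sum_ia_i^3\sim\sum_i|a_i|^3\sim s_3, \tag{11}$$
where the relative errors are bounded by a deterministic sequence tending to zero. We verify the three assertions in turn.

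The variable $\|a\|^2$ has mean $1-1/t$ and variance at most $2/t$. Next, the uncentered weights $a_i^+=\sum_{k:u_k=i}c_k$ satisfy $Ee^{a_i^+/c_0}\le e^{2/(\varepsilon t)}$, so a union bound gives $\max_i a_i^+\le2c_0\log t$. Finally, $\sum_i(a_i^+)^3-s_3$ is nonnegative and has mean $O(\varepsilon^{-1/2}t^{-1}+\varepsilon^{-3/2}t^{-2})=o(s_3)$. Centering subtracts a vector with entries $o(\sqrt\varepsilon)$ whose cubes sum to $o(s_3)$. This proves (11).

*2) The skewness statistic.* Define
$$g=\frac{P^TX}{\|X\|},\qquad Y=\frac1{\sqrt{6t}}\sum_ig_i^3.$$
Let $w$ be the projection on $\mathbf 1^\perp$ of a standard normal vector $(Z_1,\dots,Z_t)$. Under $\mathbb P_0$, $g$ is distributed as $\sqrt t\,w/\|w\|$. Since $\sum w_i^3=\sum(Z_i^3-3Z_i)+O_p(1)$, the statistic $Y$ tends to $N(0,1)$.

Under $\mathbb P_1$, fix $a$ satisfying (11). Then $g=\sqrt t\,\Pi a/\|\Pi a\|$, where $\Pi=P^TP/t$ projects on a uniform $m$-dimensional subspace of $\mathbf 1^\perp$. The component of $g$ along $a/\|a\|$ is $(1+o_p(1))\sqrt m$. Its orthogonal component has a uniform direction, independent of its length. We may therefore represent
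$$g=(1+o_p(1))\sqrt m\,a+(1+o_p(1))w$$
with scalar coefficients. Since $\sum a_i=0$, the mixed terms in $\sum g_i^3$ have orders
$$\sqrt m\sum a_iw_i^2=O_p(\sqrt m),\qquad m\sum a_i^2w_i=O_p(ms_3^{2/3})=O_p(t^{1/3}).$$
Both are $o_p(\sqrt t)$. By (11), $Y$ tends to $N(\sigma,1)$ under $\mathbb P_1$.

*3) The second moment.* Let $\mathcal E_u$ require (11) and $\|X_u\|^2\le2m$. We show that
$$E\Psi\le e^{\sigma^2}+o(1). \tag{12}$$

For $m+j\le n$, an $m\times j$ corner $U$ of a uniform orthogonal $n\times n$ matrix has density [19, Ch. 7]
$$\pi^{-mj/2}\prod_{i=0}^{j-1}\frac{\Gamma((n-i)/2)}{\Gamma((n-m-i)/2)}\;\det(I-U^TU)^{(n-m-j-1)/2} \tag{13}$$
on $U^TU\prec I$. We use $n=t-1$. The case $j=1$ bounds the density of $X_u-X_v$ by $(2\pi)^{-m/2}\|a_u-a_v\|^{-m}$, so (9) holds again. Since $\chi\to0$, Lemma 1 applies with $p=2$.

Consider two words satisfying (11). Write their Gram matrix as
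$$\mathcal G=\begin{pmatrix}1+\eta&R\\R&1+\eta'\end{pmatrix},\qquad R=a_u^Ta_v,\qquad |\eta|,|\eta'|\le\tau.$$
The uncentered weights are nonnegative, so $R\ge-2/(\varepsilon t)$. Hence $\mathcal G$ is invertible when $R\le1/2$. Put $b=\|a_u-a_v\|^2/\det\mathcal G$. By (13) with $j=2$ and the duplication formula for $\Gamma$, the density of $(X_u,X_v)$ at $(x,x)$ is
$$(2\pi)^{-m}(\det\mathcal G)^{-m/2}\prod_{i=3}^{m+2}\Bigl(1-\frac it\Bigr)\cdot\Bigl(1-\frac{b\|x\|^2}t\Bigr)_+^{(t-m-4)/2}.$$

The product is at most $e^{-m^2/(2t)}$. Bounding $\log(1-y/t)$ by its tangent at $y=2m$, and using $m^3=o(t^2)$, gives
$$(1-y/t)_+^{(t-m-4)/2}\le e^{m^2/t+o(1)}e^{-\omega y/2},\qquad \omega=\frac{t-m-4}{t-2m}=1+\frac mt+o(1/m).$$
Dividing the joint density by $\varphi(x)$ and integrating, we obtain
$$\Psi\le e^{m^2/(2t)+o(1)}D^{-m/2}\qquad(R\le1/2), \tag{14}$$
where
$$D=(\omega b-1)\det\mathcal G=(1-R)^2-\eta\eta'+(\omega-1)(2+\eta+\eta'-2R)>0.$$

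To average (14), fix $u$ satisfying (11). Then $R=\sum_kc_k(a_u)_{v_k}$ is a sum of independent centered variables. If $h>0$ and $h\varepsilon\log t\to0$, Taylor's formula and (11) give
$$\log E_ve^{hR}\le\frac{h^2(1+\tau)}{2t}+(1+o(1))\frac{h^3s_3^2}{6t}\le\frac{h^2}t. \tag{15}$$
Choose $h_1=mt^c$, with $c>0$ so small that $h_1\varepsilon\log t\to0$ and $h_1/t=o(\tau)$. There are four ranges of $R$.

- If $|R|\le\tau$, then $\log D=-2R+2m/t+o(1/m)$. Hence $\Psi\le e^{mR-m^2/(2t)+o(1)}$. Use (15) with $h=m$, noting that $m^2\tau/t\to0$. This range contributes at most $e^{\sigma^2}+o(1)$.
- If $R<-\tau$, then $\Psi\le e^{-m\tau+o(1)}\to0$, because $D$ decreases in $R$.
- If $\tau<R\le1/2$, then $D\ge(1-R)^2-\tau^2\ge e^{-4R}$ for large $t$, so $\Psi\le e^{3mR}$. By (15), the contribution is at most $\exp\{h_1^2/t-(h_1-3m)\tau\}\to0$.
- The range $R>1/2$ has probability at most $e^{-h_1/4}$ by (15). By (9) and Lemma 1, it contributes at most $2(5t)^me^{-h_1/8}\to0$.

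This proves (12).

*4) The limit.* By Lemma 2, after removal of a part of mass $o(1)$, the measure $\mathbb P_1$ has a density $L$ with respect to $\mathbb P_0$, and $\mathbb E_0L^2\le e^{\sigma^2}+o(1)$.

Let $Z\sim N(0,1)$ and $\ell(z)=e^{\sigma z-\sigma^2/2}$, so that $E\ell(Z)^2=e^{\sigma^2}$. For bounded continuous $f$, step 2 gives
$$\mathbb E_0[Lf(Y)]\to E[\ell(Z)f(Z)],\qquad \mathbb E_0f(Y)^2\to Ef(Z)^2.$$
Therefore
$$\limsup\mathbb E_0(L-f(Y))^2\le E(\ell(Z)-f(Z))^2.$$
Taking $f=\min\{\ell,H\}$ and letting $H\to\infty$, we conclude that
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to\tfrac12E|\ell(Z)-1|=2\Phi(\sigma/2)-1.$$
This is (4) for $0<\gamma<\infty$.

The cases $\gamma=0$ and $\gamma=\infty$ follow by adding or deleting coordinates, as in Appendix C. When $\gamma=\infty$, delete coordinates so that $\varepsilon m^3/t$ still tends to infinity but is at most $\log t$. Then $N^*$ and $N^\circ$ remain asymptotically equal in total variation, and Lemma 3 gives $\delta_t^{\min}\to1$. □
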